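# Reconstruction Privacy in Lossy Source Coding: Uncomputability, a Larger Inner Bound, and Solved Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decoder with side information produces a lossy reconstruction that should stay hidden from an eavesdropper. Kittichokechai, Oechtering, and Skoglund gave inner and outer bounds on the rate-distortion-equivocation region of this problem. We prove that no finite-letter formula with computable cardinality bounds closes their gap in general. When the finite source and the distortion measure, which may depend on the side information, are part of the input, no algorithm approximates the optimal equivocation to within any fixed number of bits. This holds already when privacy is required only against the encoder. The proof is a reduction from the undecidability of subgroup tests due to Bowen, Chapman, Lubotzky, and Vidick. We also give an inner bound that contains the earlier one, strictly in a binary example, and is tight for a degraded eavesdropper at or above the Slepian–Wolf rate. Finally, we find single-letter regions for privacy against the helper, and for causal side information that is degraded with respect to the eavesdropper's.

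## I. Introduction

A user who acts on data from a remote service may want the resulting actions to remain private, even from the service itself. Kittichokechai, Oechtering, and Skoglund [1] modeled this as Wyner–Ziv coding [2] with *end-user privacy*. An encoder describes a source $X^n$ by a message $W$. A randomized decoder combines $W$ with side information $Y^n$ and outputs $\hat X^n$. Privacy is the equivocation of $\hat X^n$ at a terminal that observes $W$ and a further sequence $Z^n$.

The main result of [1] places the optimal region between two single-letter bounds and leaves its characterization open. We show that no computable characterization exists. A decoder can recover a symbol from side information at other time instants, and the encoder does not know when this succeeds. Privacy can therefore depend on how the code links different time instants. We construct sources for which the optimal pattern of links encodes an undecidable problem.

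### A. Overview of Problem Settings and Organization

- Section II treats privacy at the eavesdropper. Proposition 1, the main result, shows that the region is uncomputable even for $Z=X$. Proposition 2 enlarges the inner bound of [1], and Proposition 3 shows that the new bound is tight when $X-Y-Z$ and $R\ge H(X|Y)$. Proposition 4 solves the causal problem when $X-Z-Y$.
- Section III determines the region for privacy at the helper, for all finite sources.
- Section IV separates the old inner bound, the new one, and the true region by binary examples.

### B. Related Work

Secrecy of a reconstruction under a shared key was studied by Merhav [3] and by Schieler and Cuff [4]. Villard and Piantanida [5] used layered binning to protect the source, and that problem has a single-letter solution when the side information is uncoded. Data [6] studied privacy against the sender when the law of the output given both inputs is prescribed. For the present model, we know of no earlier improvement on the general bounds of [1].

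Uncomputability is known for channels with memory [7], [8], and Agarwal [9] used it to rule out finite-letter formulas. We draw the same kind of consequence. Li [10] proved that network coding is undecidable, and recent preprints treat quantum capacity [11] and Gaussian networks [12]. Our setting has one encoder, one decoder, and one noiseless link.

We start from the undecidability theorem of [13], [14], and use the AND-testing theorem of Filmus, Lifshitz, Minzer, and Mossel [15] and Finner's inequality [16]. Integrating bit entropies over the erasure probability is the area-theorem argument of [17], which was combined with Boolean function analysis in [18]. Standard tools and notation are as in [19]. Logarithms are binary, $h$ is the binary entropy function, and $[x]^+=\max\{x,0\}$.

## II. End-user Privacy at Eavesdropper

### A. Problem Formulation

All alphabets are finite, and $(X^n,Y^n,Z^n)$ is i.i.d. according to $P_{X,Y,Z}$. The distortion in [1] is $d(F(x,y),\hat x)$ for an arbitrary function $F$. We write it as $d(x,y,\hat x)$.

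**Definition 1.** A code consists of a deterministic encoder $W=f(X^n)\in\mathcal W$ and a stochastic decoder $p(\hat x^n|w,y^n)$. A triple $(R,D,\Delta)\in\mathbb R_+^3$ is *achievable* if, for every $\delta>0$ and all large $n$, some code satisfies
$$\frac1n\log|\mathcal W|\le R+\delta,\qquad \frac1n\sum_{i}\mathbb E\,d(X_i,Y_i,\hat X_i)\le D+\delta,\qquad \frac1nH(\hat X^n|W,Z^n)\ge\Delta-\delta .$$
The achievable triples form the closed set $\mathcal R_{\rm eve}$.

For $Z=X$ the equivocation is $H(\hat X^n|X^n)$. This is the case of *privacy at the encoder*.

### B. Result

**Definition 2.** An *encoder instance* consists of a rational pmf $P_{X,Y}$, the choice $Z=X$, and a $\{0,1\}$-valued distortion measure for which zero distortion can be attained from $Y$ alone. For such an instance, let
$$\Delta^*(R)=\max\{\Delta:(R,0,\Delta)\in\mathcal R_{\rm eve}\}.$$

**Definition 3.** A *finite-letter formula* is an algorithm that maps an instance to a finite alphabet and finitely many computable continuous functions $\phi_j(P,R,D,\Delta)$, where $P$ is a pmf on that alphabet. Its region consists of the triples with $0\le\Delta\le\log|\hat{\mathcal X}|$ for which some $P$ makes every $\phi_j$ nonnegative.

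This covers the usual descriptions by entropies, expectations, marginal constraints, and Markov chains. The number of source letters, the number of auxiliary variables, and their cardinalities may be any computable functions of the instance.

**Proposition 1 (Uncomputability).** *Fix any constant $\kappa\ge0$. Over encoder instances and rational $R,\Delta\ge0$, the following hold.*

1. *The set of inputs with $(R,0,\Delta)\notin\mathcal R_{\rm eve}$ is not recursively enumerable. In particular, achievability is undecidable.*
2. *No algorithm always returns a rational number within $\kappa$ bits of $\Delta^*(R)$.*
3. *There is no finite-letter formula whose largest equivocation at rate $R$ and distortion $0$ is always within $\kappa$ bits of $\Delta^*(R)$.*

*Proof:* See Appendix A. The side information contains an erased copy of the source. The privacy constraint forces the decoder to recover almost every source bit with a prescribed probability. At the smallest rate that permits this, the recovery pattern must be close to that of a collection of repetition codes. These define permutations of the time indices, and the privacy constraint also checks that the permutations pass a given subgroup test. ∎

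**Remark 1.** Part 3 applies to the inner bound of [1, Prop. 1], to its extension to any computable number of letters, and to every outer bound of the kind in Definition 3. The alphabets in the reduction grow with the instance, and the distortion depends on both $X$ and $Y$. We make no claim about fixed alphabets, or about formulas with unbounded auxiliary alphabets.

The inner bound of [1] can nevertheless be improved.

**Definition 4.** Let $\mathcal R^+_{\rm in}$ consist of the triples in $\mathbb R_+^3$ with
$$R\ge I(X;U|Y),\qquad D\ge\mathbb E\,d(X,Y,\hat X),$$
$$\Delta\le H(\hat X|T,Z)-\big[I(U;\hat X,Z|T)-I(U;Y|T)\big]^+ \tag{1}$$
for some pmf $P_{X,Y,Z}P_{U|X}P_{T|U}P_{\hat X|U,Y}$ on finite alphabets.

**Proposition 2 (Inner bound).** $\mathcal R^+_{\rm in}\subseteq\mathcal R_{\rm eve}$.

*Proof:* See Appendix D. We use the layered code of [1], [5], and count the codewords that remain plausible once the reconstruction is revealed. ∎

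**Remark 2.** The inner bound of [1] has the same rate and distortion conditions. By the chain rule, its equivocation condition is
$$\Delta\le H(\hat X|T,Z)-I(U;\hat X,Z|T,Y). \tag{2}$$
For every admissible pmf, the right side of (1) exceeds that of (2) by
$$\min\{I(U;\hat X,Z|T,Y),\ I(U;Y|T,\hat X,Z)\}\ge0 .$$

**Proposition 3 (Degraded eavesdropper).** *Suppose $X-Y-Z$ and $R\ge H(X|Y)$. Then $(R,D,\Delta)\in\mathbb R_+^3$ is achievable if and only if some pmf $P_{X,Y,Z}P_{\hat X|X,Y}$ satisfies $\mathbb E\,d\le D$ and*
$$\Delta\le\min\{H(\hat X|Z),\ H(\hat X|X,Z)+I(X;Y|Z)\}.$$

*Proof:* For achievability, take $U=X$ and a constant $T$ in (1). For the converse, $H(\hat X^n|W,Z^n)\le\sum_iH(\hat X_i|Z_i)$. Since $W$ is a function of $X^n$, data processing also gives
$$\begin{aligned}H(\hat X^n|W,Z^n)&=H(\hat X^n|X^n,Z^n)+I(X^n;\hat X^n|W,Z^n)\\&\le H(\hat X^n|X^n,Z^n)+I(X^n;Y^n|W,Z^n)\\&\le\sum_iH(\hat X_i|X_i,Z_i)+nI(X;Y|Z).\end{aligned}$$
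The chain $\hat X_i-(X_i,Y_i)-Z_i$ holds. Average the laws $P_{\hat X_i|X_i,Y_i}$ over $i$, and use concavity and compactness. ∎

### C. Causal Side Information

In the causal model of [1], $\hat X_i$ is drawn according to $p(\hat x_i|w,y^i,\hat x^{i-1})$.

**Proposition 4 (Causal reconstruction).** *If $X-Z-Y$, the causal region consists of the triples in $\mathbb R_+^3$ with*
$$R\ge I(X;U),\qquad D\ge\mathbb E\,d(X,Y,\hat X),\qquad\Delta\le H(\hat X|U,Z)$$
*for some $P_{X,Y,Z}P_{U|X}P_{\hat X|U,Y}$ with $|\mathcal U|\le|\mathcal X|+3$.*

*Proof:* These triples are achievable by [1, Prop. 2]. For the converse, put $U_i=(W,Z^{i-1})$, so that $U_i-X_i-(Y_i,Z_i)$. The hypothesis gives $Y^{i-1}-Z^{i-1}-(X^n,Y_i,Z_i)$. As $\hat X_i$ is a randomized function of $(W,Y^i)$, it follows that $\hat X_i-(U_i,Y_i)-(X_i,Z_i)$. Moreover,
$$\log|\mathcal W|\ge\sum_iI(X_i;W,X^{i-1})=\sum_iI(X_i;W,X^{i-1},Z^{i-1})\ge\sum_iI(X_i;U_i),$$
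and $H(\hat X^n|W,Z^n)\le\sum_iH(\hat X_i|U_i,Z_i)$. Include a uniform time index in $U$ and apply the support lemma. ∎

**Remark 3.** The hypothesis holds for $Z=X$. Privacy at the encoder thus has a single-letter region with causal side information, and an uncomputable one with noncausal side information.

## III. End-user Privacy at Helper

### A. Problem Formulation

The helper observes $Y^n$ but not $W$. The region $\mathcal R_{\rm help}$ is defined as in Definition 1, with $H(\hat X^n|Y^n)$ as the equivocation.

### B. Result

**Proposition 5 (Rate-distortion-equivocation region).** *$\mathcal R_{\rm help}$ consists of the triples in $\mathbb R_+^3$ with*
$$R\ge I(X;U|Y),\qquad D\ge\mathbb E\,d(X,Y,\hat X),\qquad\Delta\le\min\{H(\hat X|Y),\ R+H(\hat X|U,Y)\}$$
*for some $P_{X,Y}P_{U|X}P_{\hat X|U,Y}$ with $|\mathcal U|\le|\mathcal X||\mathcal Y||\hat{\mathcal X}|+2$.*

*Proof:* See Appendix E. ∎

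This closes the gap in [1, Prop. 4]. The two terms in $R+H(\hat X|U,Y)$ account for the message and for the decoder's own randomness.

## IV. Binary Example

Let $X$ be a fair bit, let $Y$ be $X$ erased with probability $1/2$, and use a binary reconstruction with Hamming distortion.

*No side information at the eavesdropper.* For $R\ge1/2$ and $D\le1/2$, Proposition 3 gives the optimal equivocation $\min\{1,h(D)+1/2\}$, attained by a binary symmetric test channel. So $\Delta=1$ is achievable at $D=h^{-1}(1/2)\approx0.110$.

The bound (2) needs $D\ge1/6$ for $\Delta=1$, at any rate. Indeed, it requires $H(\hat X|T)=1$ and $I(U;\hat X|T,Y)=0$, and the latter implies $I(X;\hat X|T,Y)=0$. Given $T=t$, put $p=\min_xP(x|t)$. The erasures force an error probability of at least $p/2$, and uniformity of $\hat X$ forces at least $1/2-p$. The larger of these is at least $1/6$.

*Privacy at the encoder.* Take $Z=X$, $D=1/8$, and $\Delta=h(1/8)$. The right side of (1) now equals $H(\hat X|U,X)-I(U;X|T,Y)$. By strict concavity of $h$, the error probability must be $1/8$ given every possible pair $(u,x)$. If some $u$ were compatible with both values of $x$, the erasures would make the two error probabilities sum to at least $1/2$. Hence $U$ determines $X$, and $\mathcal R^+_{\rm in}$ requires $R\ge1/2$.

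Rate $3/8$ is achievable, however. Convey the parity of each pair of source bits by Slepian–Wolf coding. Unless both bits are erased, the decoder outputs the true pair. Otherwise it outputs each word of the correct parity with probability $1/16$, and each other word with probability $7/16$. Given the source, the error pattern has law $(49,7,7,1)/64$, which is i.i.d. Bernoulli$(1/8)$.

Thus the erasure channel simulates a binary symmetric channel on a repetition code, although it cannot do so on one letter. This effect of repetition is known in the comparison of experiments [20]. Appendix A builds on repetition codes as well.

## V. Conclusion

The region for end-user privacy at an eavesdropper has no computable finite-letter description, even when the eavesdropper is the encoder. Single-letter answers exist for the helper, for causal decoding when $X-Z-Y$, and for $X-Y-Z$ with $R\ge H(X|Y)$. We do not know whether the noncausal region is computable at all rates when $Z$ is constant.

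## Appendix A: Proof of Proposition 1

### A. Results Used

A *test* consists of a finite nonempty set $\mathcal G$ of generators, a finite subset $\mathcal K$ of the free group on $\mathcal G$, and a family $\mathfrak A$ of subsets of $\mathcal K$. Assigning a permutation of $[n]=\{1,\dots,n\}$ to each generator defines a left action of the free group. The action *accepts* $i$ if $\{w\in\mathcal K:wi=i\}\in\mathfrak A$. The *value* of the test is the supremum of the accepted fraction over all $n$ and all actions.

**(F1)** ([13, Thms. 7.3, 7.4], [14, Thm. 1.1].) There is an algorithm that turns a Turing machine into a test whose value is $1$ if the machine halts and less than $1$ otherwise.

The tests of [13] draw one of finitely many such conditions at random. Imposing at once all conditions of positive probability does not affect whether the value is $1$.

**(F2)** ([15, Thm. 1.1].) For every $\gamma>0$ there is $\epsilon>0$, independent of the dimension, with the following property. If a Boolean function satisfies $\varphi(\xi\wedge\xi')=\varphi(\xi)\varphi(\xi')$ with probability at least $1-\epsilon$ for independent uniform $\xi,\xi'$, then it agrees with a constant or an AND of coordinates on all but a fraction $\gamma$ of inputs.

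**(F3)** ([16].) Suppose that events $\mathcal E_1,\dots,\mathcal E_r$ are determined by independent random variables, each of which affects at most $s$ of the events. Then $\Pr(\bigcap_j\mathcal E_j)\le\prod_j\Pr(\mathcal E_j)^{1/s}$.

### B. Wirings

Fix a test. Consider the Cayley tree with edges $e=(w,gw)$ labeled by $g\in\mathcal G$, and take a ball of positive radius around the identity that contains $\mathcal K$. Give each edge $e=(w,gw)$ of the ball two *sites*: $e^-$ located at $w$, and $e^+$ located at $gw$. Let $k$ be the number of sites. For each vertex $w$, choose a site $s_w$ located there.

We use the following distinct *colors*, each of which contains a set of sites:

- $c_*$ contains all sites;
- for each generator $g$, $c_g$ contains the sites of all edges labeled $g$;
- for each edge $e$, $c_e$ contains $e^-$ and $e^+$.

A *port* is a pair $a=(c,s)$ with $s\in c$. Let $\mathcal P$ be the set of ports and $m=|\mathcal P|$. We call $i\in[n]$ a *letter* and $u=(i,c,s)\in[n]\times\mathcal P$ a *position*.

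A *class* of color $c$ is a set consisting of exactly one position $(\cdot,c,s)$ for each $s\in c$. A *wiring* is a partition of all positions into classes. For $u=(i,c,s)$ and $t\in c$, let $u[t]$ be the letter $j$ for which $(j,c,t)$ is in the class of $u$. Letter $i$ is *valid* if:

- **(V1)** $(i,c_*,s)[t]=i$ whenever $s$ and $t$ are located at the same vertex.
- **(V2)** $(i,c_g,e_1^-)[e_2^-]=(i,c_g,e_1^+)[e_2^+]=i$ whenever $e_1,e_2$ are both labeled $g$.
- **(V3)** $(i,c_e,e^-)[e^+]=(i,c,e^-)[e^+]$ whenever $e$ is labeled $g$ and $c\in\{c_*,c_g\}$.
- **(V4)** $\{w\in\mathcal K:(i,c_*,s_1)[s_w]=i\}\in\mathfrak A$.

**Lemma 1.** *The test has value $1$ if and only if there are wirings with arbitrarily small fractions of invalid letters.*

*Proof:* See Appendix B. ∎

### C. The Instance

Number the ports $0,\dots,m-1$, and put $\lambda_a=(k+1)^a$ and $L=(k+1)^m$. Each letter $i$ carries a vector $\xi_i$ of independent fair bits, called *switches*. It has a *shared block* of $L$ switches for each site and a *private block* of $\lambda_a$ switches for each port $a$. For $a=(c,s)$, let $\mathcal B_a$ be the union of the private block of $a$ and the shared block of $s$. For $u=(i,a)$, let $\mathcal B_u$ be its copy in letter $i$.

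Position $u$ is *erased* if all switches in $\mathcal B_u$ equal $1$, and is *visible* otherwise. Define
$$\beta_c=|c|L+\sum_{s\in c}\lambda_{(c,s)},\qquad\alpha_c=2^{-\beta_c},\qquad\sigma=\sum_c\alpha_c .$$
Ports and positions inherit $\alpha$ and $\beta$ from their color. Given a wiring, let $A_u^*$ indicate that the whole class of $u$ is erased. This is an AND of $\beta_u$ switches and has mean $\alpha_u$. Write $A_i^*=(A^*_{(i,a)})_{a\in\mathcal P}$.

**Lemma 2.** *From the test one can compute $\mu>0$ and a rational-valued function $\psi_0(\xi_i,A)\in[-\frac12,\frac12]$, nondecreasing in $A\in\{0,1\}^{\mathcal P}$, with the following property. In every wiring, $\mathbb E\,\psi_0(\xi_i,A_i^*)$ is zero if $i$ is valid and at least $\mu$ otherwise.*

*Proof:* See Appendix B. ∎

For a port $a$, put $\psi_a(\xi_i,A)=(A_a-\alpha_a)/2$. Also put $\psi_\perp=0$. The subscripts $0$ and $\perp$ are formal symbols, distinct from all ports.

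Let $\eta<1/(m+1)$ be the reciprocal of a positive integer. At each letter, draw the following independently of each other and of $\xi_i$:

- the source $X_i$, uniform on $\{0,1\}^{\mathcal P}$;
- a query $Q_i$, equal to each element of $\mathcal P\sqcup\{0\}$ with probability $\eta$, and to $\perp$ otherwise;
- a mask $M_i$, uniform on $\mathbb Z_3^{\mathcal P}$;
- a threshold $\Theta_i$, uniform on $\{1/N_0,2/N_0,\dots,1\}$, where $N_0$ is a common denominator of all values of the functions $\frac12+\psi_j$.

The side information $Y_i$ consists of $\xi_i,Q_i,M_i,\Theta_i$ and the visible bits of $X_i$.

A reconstruction symbol is a triple $\hat X_i=(\hat Q_i,\hat V_i,\hat B_i)$, consisting of a query value, an element of $\mathbb Z_3^{\mathcal P}$, and a bit. Define
$$V_i=\hat V_i-M_i,\qquad A_{i,a}=1\{V_{i,a}=2\},\qquad B_i=1\{\Theta_i\le\tfrac12+\psi_{Q_i}(\xi_i,A_i)\}.$$
The distortion is $0$ if
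$$\hat Q_i=Q_i,\qquad \hat B_i=B_i,\qquad V_{i,a}\in\{X_{i,a},2\}\ \text{ for all }a,$$
and is $1$ otherwise. Thus at each port the decoder must either state the source bit or *abstain* by choosing $2$. It can always abstain, so this is an encoder instance.

Let $R_0=H(X|Y)-\sigma=\sum_a2^{-|\mathcal B_a|}-\sigma$, a positive rational. Put $C_0=(mk(m+1))^2$, and compute a rational $\Delta_\eta$ with
$$C_0\eta^2\le H(Q)+m\log3+1-\Delta_\eta\le(C_0+1)\eta^2 .$$
We use only those $\eta$ for which $\Delta_\eta\ge0$, which includes all small $\eta$.

**Claim.** *If the test has value $1$, then $(R_0,0,\Delta_\eta)$ is achievable for every $\eta$. Otherwise it is unachievable for every sufficiently small $\eta$.*

### D. Achievability

Suppose the value is $1$. By Lemma 1, for any $\epsilon>0$ there is a wiring on some $[N]$ with at most $\epsilon N$ invalid letters. Let $U$ list the modulo-two differences of the source bits within each class. Given $(U,Y^N)$, one fair bit remains unknown for each wholly erased class. There are $N$ classes of each color, so $H(X^N|U,Y^N)=N\sigma$ and $H(U|Y^N)=NR_0$.

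Slepian–Wolf coding over many blocks of length $N$ conveys $U$ at any rate above $R_0$, with vanishing error probability. Decoding errors and leftover letters change the normalized distortion and equivocation by $o(1)$. It therefore suffices to analyze one block with $U$ known.

The decoder abstains exactly on the wholly erased classes, states all other bits, and outputs $\hat Q_i=Q_i$ and $\hat B_i=B_i$. The distortion is zero and $A_i=A_i^*$. The pair $(Q^N,B^N)$ is independent of $X^N$. The masks make $\hat V^N$ uniform and independent of $(X^N,Q^N,B^N)$. Hence
$$H(\hat X^N|X^N)=NH(Q)+Nm\log3+H(B^N|Q^N).$$

Call two letters *linked* if some class meets both. Each letter is linked to at most $mk$ letters, including itself. Given $Q^N$, the bit $B_i$ depends only on $\Theta_i$ and, if $Q_i\ne\perp$, on the switches of the letters linked to $i$. It is fair if $i$ is valid.

Discard the invalid letters. Also discard each $i$ for which $Q_i\ne\perp$ and $Q_j\ne\perp$ for some $j\ne i$ within two links of $i$. Given $Q^N$, the remaining bits are independent and fair. The expected discarded fraction is at most $\epsilon+C_0\eta^2$, so
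$$H(B^N|Q^N)\ge N(1-\epsilon-C_0\eta^2).$$
Letting $\epsilon\to0$ proves the first half of the claim.

### E. Converse

Suppose the triple is achievable along a sequence $\eta\to0$. For each such $\eta$, fix a code that satisfies Definition 1 with $\delta=\eta^2$, and let $n=n(\eta)$ be its length. All limits below are along this sequence, with the test fixed. We write $\mathrm{av}_i$ for the average over letters, and $S\approx S'$ for $\mathbb E|S-S'|\to0$. We will construct wirings with $o(n)$ invalid letters.

**Step 1: Consequences of the constraints.** The rate constraint gives
$$H(X^n|W,Y^n)\ge n\sigma-o(n). \tag{3}$$
For each query $j\ne\perp$, the distortion constraint gives
$$\mathrm{av}_i\Pr\big(d(X_i,Y_i,\hat X_i)=1\,\big|\,Q_i=j\big)\le\eta. \tag{4}$$
By subadditivity,
$$\tfrac1nH(\hat X^n|X^n)\le H(Q)+m\log3+\mathrm{av}_i\big[H(\hat Q_i|Q_i)+H(\hat B_i|X^n,Q_i)\big].$$
Fano's inequality gives $\mathrm{av}_iH(\hat Q_i|Q_i)\le h(\eta^2)+\eta^2\log(m+2)=o(\eta)$. The privacy constraint then yields $\mathrm{av}_i[1-H(\hat B_i|X^n,Q_i)]=o(\eta)$. Each $j\ne\perp$ has probability $\eta$, so Pinsker's inequality and (4) imply
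$$\mathrm{av}_i\,\mathbb E\big|\Pr(B_i=1|X^n,Q_i=j)-\tfrac12\big|\to0. \tag{5}$$

Write $\xi=(\xi_1,\dots,\xi_n)$, and let $X_{{\rm vis}(\xi)}$ denote the visible source bits. A *guesser* for position $u$ maps $(W,\xi,X_{{\rm vis}(\xi)})$ and independent randomness to a guess of $X_u$ or an abstention. For uniform $\xi$, let $q_u(x^n)$ be its abstention probability given $X^n=x^n$. Let $\epsilon_u$ be its overall probability of a wrong guess.

For $u=(i,a)$ we use the following guesser. Draw $(Q^n,M^n,\Theta^n)$ conditioned on $Q_i=a$ and on
$$(1-\alpha_a)/2<\Theta_i\le1-\alpha_a/2 .$$
Then run the decoder and return $V_{i,a}$. This window for $\Theta_i$ has probability $1/2$. The bit $B_i$ equals $1$ below it, $A_{i,a}$ inside it, and $0$ above it. Therefore
$$\Pr(B_i=1|X^n,Q_i=a)=\tfrac12+\tfrac12\big(q_u(X^n)-\alpha_u\big).$$

From now on, a random position $u$ is drawn independently of everything else, with probability proportional to $|\mathcal B_u|$. This law is within constant factors of the uniform law. By (4) and (5),
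$$q_u(X^n)\approx\alpha_u,\qquad\mathbb E_u\,\epsilon_u\to0. \tag{6}$$

**Step 2: The rate leaves no slack.** Let $\xi^{(t)}$ have independent switches, each equal to $1$ with probability $2^{-t}$. Put
$$G_u(t)=H\big(X_u\,\big|\,W,\xi^{(t)},X_{{\rm vis}(\xi^{(t)})}\big).$$
This function is nonincreasing in $t$ and is at most $2^{-t}$.

**Lemma 3.** *Let $W$ be any function of $X^n$. Then*
$$H(X^n|W,Y^n)\le\ln2\,\sum_u|\mathcal B_u|\int_1^\infty G_u(t)\,dt. \tag{7}$$
*For any guesser for $u$ and integers $r\ge s\ge1$,*
$$G_u(r/s)\le\mathbb E\big[q_u(X^n)^{r/s}\big]+h\big(\min\{r\epsilon_u,\tfrac12\}\big). \tag{8}$$

*Proof:* See Appendix C. ∎

Let $G(t)=\mathbb E_uG_u(t)$ and $\bar G(t)=\mathbb E_u\alpha_u^t$. By (6) and (8), $\limsup G(t)\le\bar G(t)$ for rational $t\ge1$. Monotonicity of $G$ and continuity of $\bar G$ extend this to all $t\ge1$. Dominated convergence gives $\int_1^\infty[G-\bar G]^+\to0$.

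On the other hand, $\sum_{s\in c}|\mathcal B_{(c,s)}|=\beta_c$, so
$$\ln2\,\sum_u|\mathcal B_u|\int_1^\infty\alpha_u^t\,dt=n\sum_a\frac{|\mathcal B_a|\alpha_a}{\beta_a}=n\sigma .$$
Thus (3) and (7) give $\liminf\int_1^\infty(G-\bar G)\ge0$, and hence $\int_1^\infty|G-\bar G|\to0$. Since $G(t)\ge\tau^{-1}\int_t^{t+\tau}G$ for every $\tau>0$, we obtain
$$G(t)\to\bar G(t)\quad\text{for all }t\ge1. \tag{9}$$

**Step 3: Failure of recovery is an AND of switches.** Define
$$\ell_u(x^n,\xi)=\Pr\big(X_u\ne x_u\,\big|\,W=f(x^n),\ X_{{\rm vis}(\xi)}=x_{{\rm vis}(\xi)}\big).$$
We omit the first argument when it is clear. Note that $G_u(t)=\mathbb E\,h(\ell_u(X^n,\xi^{(t)}))$.

With the same $X^n$, run the guesser on independent uniform $\xi$ and $\xi'$, using independent randomness. Let $I$ and $I'$ be the two abstention indicators.

If $\pi$ is the posterior probability that $X_u=1$, the posterior mean of $\ell_u$ is $2\pi(1-\pi)$. This is at most twice the posterior error probability of any guess. Everything visible under $\xi$ or $\xi'$ is visible under $\xi\wedge\xi'$. Hence (6) implies
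$$(1-I)\,\ell_u(\xi)\approx0,\qquad(1-II')\,\ell_u(\xi\wedge\xi')\approx0. \tag{10}$$

It follows that the positive parts of $h(\ell_u(\xi))-I$ and $h(\ell_u(\xi\wedge\xi'))-II'$ vanish in mean. The means of these two differences also vanish. This follows from (9) at $t=1,2$, because $\xi\wedge\xi'$ has the law of $\xi^{(2)}$, $\mathbb EI=\mathbb Eq_u\to\bar G(1)$, and $\mathbb E[II']=\mathbb Eq_u^2\to\bar G(2)$. So both differences vanish in $L^1$. Since $h$ equals $1$ only at $1/2$, this and (10) give
$$2\ell_u(\xi)\approx I,\qquad2\ell_u(\xi')\approx I',\qquad2\ell_u(\xi\wedge\xi')\approx II'. \tag{11}$$

Consider the Boolean function $\varphi_{u,x^n}(\xi)=1\{\ell_u(x^n,\xi)\ge1/4\}$. By (6), (11), and Markov's inequality, the following hold with probability $1-o(1)$ over $(u,X^n)$:

- $\varphi_{u,X^n}$ satisfies the hypothesis of (F2) with $\epsilon=o(1)$;
- its $L^1$ distance from $2\ell_u$ is $o(1)$;
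- its mean is $\alpha_u+o(1)$.

Constants, and ANDs of any size other than $\beta_u$, have means at distance at least $\alpha_u/2$ from $\alpha_u$. By (F2), there is therefore a sequence $\gamma\to0$ for which the following holds with probability $1-o(1)$: some set $N(u)$ of exactly $\beta_u$ switches satisfies
$$\mathbb E_\xi\big|2\ell_u(x^n,\xi)-\mathrm{AND}_{N(u)}(\xi)\big|\le\gamma. \tag{12}$$
When such a set exists, call $u$ *good* for $x^n$ and fix one. It may depend on $x^n$.

**Lemma 4.** *Fix $x^n$ and suppose $\gamma<\min_c\alpha_c/8$. For every good $u$ there is a class $C(u)\ni u$ with $N(u)=\bigcup_{v\in C(u)}\mathcal B_v$. If $v\in C(u)$ is also good, then $C(v)=C(u)$.*

*Proof:* See Appendix C. ∎

**Step 4: Few positions rely on exceptional ones.** Let $\mathcal D=\mathcal D(X^n)$ be the set of positions that are not good, so that $\mathbb E|\mathcal D|=o(n)$. Call a good $u$ *exposed* if $C(u)$ meets $\mathcal D$. We show that exposure has probability $o(1)$.

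Put $W'=(W,\mathcal D,X_{\mathcal D})$, a function of $X^n$. With $p_u=\Pr(u\in\mathcal D)$, concavity gives
$$H(W'|W)\le\sum_u\big(h(p_u)+p_u\big)=o(n).$$
So (3) holds for $W'$. Let $G'$ be defined like $G$, with $W'$ in place of $W$. Since $G'\le G$, the argument of Step 2 applies and gives $G'(1)\to\bar G(1)$.

Given $W'$, form $\tilde\xi$ from $\xi$ by resampling the private blocks of all positions in $\mathcal D$. The bits visible under $\tilde\xi$ are known from $X_{{\rm vis}(\xi)}$ and $X_{\mathcal D}$. Also, $\tilde\xi$ is uniform given $X^n$. A fresh run of the old guesser on $\tilde\xi$ therefore has error probability $\epsilon_u$, and its abstention indicator satisfies $\tilde I\approx2\ell_u(\tilde\xi)$.

Running the old guesser on both $\xi$ and $\tilde\xi$ gives a guesser for $W'$ with error probability at most $2\epsilon_u$. By (8) with $r=s=1$, we have $G'(1)\le\mathbb E[I\tilde I]+o(1)$. Since $\mathbb EI\to\bar G(1)$, it follows that $\Pr(I=1,\tilde I=0)\to0$.

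If $u$ is exposed, at least one switch of $N(u)$ is resampled. Then $\mathrm{AND}_{N(u)}$ equals $1$ at $\xi$ and $0$ at $\tilde\xi$ with probability at least $\alpha_u/2$. By (11) and (12),
$$\tfrac12\min_c\alpha_c\cdot\Pr(u\text{ is exposed})\le\Pr(I=1,\tilde I=0)+o(1)\to0 .$$

**Step 5: A wiring with few invalid letters.** For each $x^n$, take the classes $C(u)$ of the good, unexposed positions. All their members are good, so by Lemma 4 any two of these classes are equal or disjoint. Within each color, all ports have the same number of uncovered positions. We can therefore complete these classes to a wiring, which depends only on $x^n$. By (12) and Step 4, its indicators satisfy
$$A_u^*\approx2\ell_u(\xi). \tag{13}$$

Now consider the actual decoder, conditioned on $Q_i=0$. This conditioning leaves the law of $(X^n,\xi)$ unchanged. For $u=(i,a)$, the event $\ell_u\in[\frac14,\frac34]$ is determined by the decoder's observations. On this event, any guess of $X_u$ is wrong with probability at least $1/4$. By (4),
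$$\mathrm{av}_i\Pr\big(A_{i,a}=0,\ \ell_{(i,a)}\in[\tfrac14,\tfrac34]\,\big|\,Q_i=0\big)\le4\eta .$$
Together with (13), this shows that $A_i\ge A_i^*$ coordinatewise with conditional probability $1-o(1)$, on average over $i$.

The function $\psi_0$ is nondecreasing in $A$, and $\Theta_i$ is independent of $(X^n,\xi,Q_i)$. Applying Lemma 2 for each $x^n$,
$$\begin{aligned}\mathrm{av}_i\Pr(B_i=1|Q_i=0)&\ge\tfrac12+\mathrm{av}_i\,\mathbb E\,\psi_0(\xi_i,A_i^*)-o(1)\\&\ge\tfrac12+\mu\,\mathrm{av}_i\Pr(i\text{ is invalid})-o(1).\end{aligned}$$
By (5), the left side tends to $1/2$. So some $x^n$ gives a wiring with $o(n)$ invalid letters. By Lemma 1 the test has value $1$, which proves the claim.

### F. End of the Proof

By (F1) and the claim, a Turing machine fails to halt if and only if $(R_0,0,\Delta_\eta)$ is unachievable for some $\eta$. The instance and the triple are computable from the machine and $\eta$. If the unachievable inputs were recursively enumerable, the nonhalting machines would be too. This proves part 1.

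For parts 2 and 3, we may take $\kappa$ rational. Suppose an estimate $\tilde\Delta(R)$ is always within $\kappa$ of $\Delta^*(R)$, and that the relation $\tilde\Delta(R)<b$ is recursively enumerable for rational $b$. The output of an algorithm has this enumerability property. So does the largest equivocation of a finite-letter formula. For a formula, the relation says that
$$\max_{P,\ 0\le\Delta\le\log|\hat{\mathcal X}|}\ \min\Big\{\Delta-b,\ \min_j\phi_j(P,R,0,\Delta)\Big\}<0,$$
and this maximum is a computable real number.

Form the $r$-fold product of an instance, with distortion equal to the maximum of the $r$ component distortions. This is again an encoder instance. The maximum lies between the average and $r$ times the average, so grouping letters shows that its optimal equivocation at rate $rR$ is $r\Delta^*(R)$. Let $\tilde\Delta_r$ be the estimate for this product. Then
$$\Delta>\Delta^*(R)\quad\Longleftrightarrow\quad\tilde\Delta_r(rR)<r\Delta-\kappa\ \text{ for some }r .$$
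The right side is recursively enumerable, which contradicts part 1. ∎

## Appendix B: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Write $\bar s$ for the vertex at which site $s$ is located. Given an action, form one class of each color for each $i\in[n]$. In color $c_*$, use letter $\bar si$ at site $s$. In color $c_g$, and in $c_e$ for $e$ labeled $g$, use letter $i$ at the minus sites and letter $gi$ at the plus sites. This is a wiring. Conditions (V1)–(V3) hold everywhere, and (V4) holds exactly at the accepted points.

Conversely, take a wiring with at most $\epsilon n$ invalid letters. Choose an edge $e_g$ for each label $g$, and define permutations
$$gi=(i,c_g,e_g^-)[e_g^+],\qquad\pi_s(i)=(i,c_*,s_1)[s].$$
If $j$ and $gj$ are valid, (V2) shows that $(j,c_g,e^-)[e^+]=gj$ for every $e$ labeled $g$. Then (V3) gives $(j,c_*,e^-)[e^+]=gj$.

For all but $k(1+|\mathcal G|)\epsilon n$ letters $i$, every letter $\pi_s(i)$ and $g\pi_s(i)$ is valid. For such $i$, we have $\pi_{e^+}(i)=g\pi_{e^-}(i)$ for each $e$ labeled $g$. By (V1), $\pi_s(i)$ depends only on $\bar s$. Since $\pi_{s_1}(i)=i$ and the ball is connected, $\pi_s(i)=\bar si$ for all $s$. Condition (V4) now says that $i$ is accepted. ∎

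*Proof of Lemma 2.* We express the indicator of each violated condition as the mean of a rational-valued function of $(\xi_i,A_i^*)$ that does not depend on the wiring.

Let $u=(i,c,s)$. For $t\in c$, put
$$\rho_t=2^{-|\mathcal B_{(c,t)}|},\qquad\chi_t=\frac{1\{(i,c,t)\text{ is erased}\}-\rho_t}{1-\rho_t}.$$
Given $A_u^*=1$, the $\chi_t$ are independent. If $u[t]=i$, then $\chi_t=1$. Otherwise its switches are unaffected by the conditioning, and it has mean zero. Hence, for $\mathcal J\subseteq c$,
$$\mathbb E\Big[\alpha_u^{-1}A_u^*\prod_{t\in\mathcal J}\chi_t\Big]=\prod_{t\in\mathcal J}1\{u[t]=i\}.$$
By multilinear expansion, this represents every Boolean function of the set $\{t:u[t]=i\}$. That covers (V1), (V2), and (V4).

For (V3), let $u=(i,c_e,e^-)$ and $u'=(i,c,e^-)$. Their classes have no private block in common. They have two shared blocks in common if $u[e^+]=u'[e^+]$, and one otherwise. So $\mathbb E[A_u^*A_{u'}^*]$ equals $\alpha_u\alpha_{u'}2^{2L}$ or $\alpha_u\alpha_{u'}2^L$, respectively. An affine function of $A_u^*A_{u'}^*$ therefore has the required mean.

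Summing these functions gives $\psi$ whose mean is the number of violated conditions. Put
$$\psi_0=\mu\Big(\psi+2\max|\psi|\sum_a(A_a-\alpha_a)\Big),$$
with a rational $\mu>0$ small enough that $|\psi_0|\le1/2$. The added sum makes $\psi_0$ nondecreasing in $A$, and it has mean zero at $A=A_i^*$. ∎

## Appendix C: Proofs of Lemmas 3 and 4

Write $\xi^{b\to0}$ for $\xi$ with switch $b$ set to $0$.

*Proof of Lemma 3.* For fixed $\xi$, let $\Phi(\xi)=H(X^n|W,X_{{\rm vis}(\xi)})$. Then $\mathbb E\Phi(\xi^{(1)})=H(X^n|W,Y^n)$, and $\mathbb E\Phi(\xi^{(t)})\to0$ as $t\to\infty$. Setting $b$ to $0$ reveals the positions $u$ with $b\in\mathcal B_u$. Differentiating the product measure and using subadditivity,
$$-\frac{d}{dt}\mathbb E\Phi(\xi^{(t)})=\ln2\sum_b\mathbb E\big[\Phi(\xi^{(t)})-\Phi((\xi^{(t)})^{b\to0})\big]\le\ln2\sum_b\ \sum_{u:\,b\in\mathcal B_u}G_u(t).$$
Integration gives (7).

For (8), write $\xi^{(r/s)}=\zeta_1\wedge\dots\wedge\zeta_r$, where the $\zeta_j$ are independent copies of $\xi^{(1/s)}$. Each of the $r$ cyclic windows $\zeta_j\wedge\dots\wedge\zeta_{j+s-1}$ is uniform, and reveals only bits that are visible under $\xi^{(r/s)}$. Run the guesser on each window with independent randomness.

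Given $X^n=x^n$, each independent variable affects at most $s$ runs. By (F3), all runs abstain with probability at most $q_u(x^n)^{r/s}$. Let $O$ indicate that some run answers and that the first answer is wrong, so that $\Pr(O=1)\le r\epsilon_u$. Unless all runs abstain, their outputs and $O$ determine $X_u$. Conditioning on the $\zeta_j$ and on the guessers' randomness does not change $G_u(r/s)$. Hence $G_u(r/s)\le H(O)+\Pr(\text{all runs abstain})$, which gives (8). ∎

*Proof of Lemma 4.* Let $u$ be good and have color $c$. Suppose $b\in N(u)$, and let $b'$ be a switch such that either

- $b'$ is in the same block as $b$, or
- $b$ is in the private block of a position $v$, and $b'\in\mathcal B_v$.

We claim that $b'\in N(u)$. Suppose not. On the event that switch $b'$ is $0$, flipping $b$ changes neither the visible set nor $\ell_u$. But with probability $\alpha_u$, this event occurs and the flip changes $\mathrm{AND}_{N(u)}$. Then (12) gives $\alpha_u\le2\gamma$, a contradiction.

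So $N(u)$ is a union of blocks, and each of its private blocks comes with the corresponding shared block. Let it contain $\nu$ shared blocks, and $\nu_a$ private blocks of port $a$. Then $\nu_a\le\nu$ and
$$\nu L+\sum_a\nu_a\lambda_a=|c|L+\sum_{s\in c}\lambda_{(c,s)}<(|c|+1)L .$$
Thus $\nu_a\le\nu\le|c|\le k$. Uniqueness of expansions in base $k+1$ gives $\nu=|c|$, with $\nu_a=1$ for the ports of color $c$ and $\nu_a=0$ for all others. The positions owning these private blocks form a class $C(u)$. They are at distinct sites, so they account for all $\nu$ shared blocks.

If $u\notin C(u)$, take a private switch $b$ of $u$. On the event that $b$ is $0$ we have $\ell_u=0$, while $\mathrm{AND}_{N(u)}$ has conditional mean $\alpha_u$. This gives $\alpha_u/2\le\gamma$, a contradiction. Hence $u\in C(u)$.

Finally, let $v\in C(u)$ be good, and let $b$ be a private switch of $v$. Setting $b$ to $0$ adds only $v$ to the visible set. The chain rule for posterior probabilities gives
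$$1-\ell_u(\xi)\ge\big(1-\ell_v(\xi)\big)\big(1-\ell_u(\xi^{b\to0})\big),$$
and therefore $\ell_u(\xi)\le\ell_v(\xi)+\ell_u(\xi^{b\to0})$. Since $b\in N(u)$, (12) gives $\mathbb E_\xi[2\ell_u(\xi^{b\to0})]\le2\gamma$. Using (12) for both $u$ and $v$,
$$\mathbb E_\xi\big[\mathrm{AND}_{N(u)}-\mathrm{AND}_{N(v)}\big]^+\le4\gamma<\alpha_u/2 .$$
The left side would be at least $\alpha_u/2$ if $N(v)\not\subseteq N(u)$. Both sets have size $\beta_c$, so they are equal, and $C(v)=C(u)$. ∎

## Appendix D: Proof of Proposition 2

Fix an admissible pmf and $\delta>0$, and write $S=(\hat X,Z)$. The typicality parameters are small relative to $\delta$. The symbols $\lesssim$ and $\gtrsim$ hide terms $nO(\delta)+o(n)$.

Generate codewords $T^n(j)$ at rate $I(X;T)+\delta$. For each $j$, superimpose codewords $U^n(j,l)$ at rate $R_U=I(X;U|T)+\delta$. The encoder selects the first pair $(J,K)$ that is jointly typical with $X^n$, or $(1,1)$ if there is none. The two indices are randomly binned at rates $I(X;T|Y)+2\delta$ and $R_2=I(X;U|T,Y)+2\delta$. The message is the pair of bin indices $(W_1,W_2)$, of total rate $I(X;U|Y)+4\delta$. The decoder recovers $(J,K)$ from the message and $Y^n$, and applies $P_{\hat X|U,Y}$ letter by letter.

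By the covering, packing, and conditional typicality lemmas [19], decoding succeeds and all sequences are jointly typical with probability tending to one. This gives the distortion bound. We may analyze $\hat X^n$ as if it were generated from the true $U^n(J,K)$, since by Fano's inequality this changes the equivocation by $o(n)$.

We use a list-size argument of the kind used for the wiretap channel [19, Ch. 22]. Let $\mathcal L(j,s^n)$ be the set of $l$ for which $(T^n(j),U^n(j,l),s^n)$ is typical. Given $T^n(j)$, its size is binomial with mean at most $2^{n(R_U-I(U;S|T)+\delta)}$. By the Chernoff bound, the size exceeds $2^{n([R_U-I(U;S|T)]^++2\delta)}$ with doubly exponentially small probability. So this size bound holds for all $(j,s^n)$ at once, with probability tending to one.

The binning is independent of the codebook and of $(J,K,S^n)$. Each member of $\mathcal L(J,S^n)$ other than $K$ therefore shares the bin of $K$ with probability $2^{-nR_2}$. By Markov's inequality, with probability tending to one this bin holds at most $2^{n([R_U-R_2-I(U;S|T)]^++3\delta)}$ members of the list.

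Fix a codebook and binning for which all these events have probability tending to one. Since $I(X;U|T)-I(X;U|T,Y)=I(U;Y|T)$, we obtain
$$H(K|J,S^n)\lesssim n\,[I(X;U|T)-I(U;S|T)]^+, \tag{14}$$
$$H(K|J,W_2,S^n)\lesssim n\,[I(U;Y|T)-I(U;S|T)]^+. \tag{15}$$

Given $X^n$, the codeword $U^n$ is fixed and the $S_i$ are independent with laws $P_{S|X,U}$. Typicality gives
$$\begin{aligned}H(S^n,J,K)&=H(X^n)+H(S^n|X^n)-H(X^n|S^n,J,K)\\&\gtrsim n[H(X)+H(S|X,U)-H(X|S,U)]\\&=n[I(X;U)+H(S|U)].\end{aligned} \tag{16}$$
It also gives
$$H(J,W_2,Z^n)\lesssim n[I(X;T)+I(X;U|T,Y)+H(Z|T)].$$
As $W_1$ is a function of $J$,
$$\begin{aligned}H(\hat X^n|W,Z^n)&\ge H(S^n,J,K)-H(K|J,W_2,S^n)-H(J,W_2,Z^n)\\&\gtrsim n\Big(H(S|U)-H(Z|T)+\min\{I(U;Y|T),\,I(U;S|T)\}\Big).\end{aligned}$$
The chain $T-U-S$ gives $H(S|U)-H(Z|T)=H(\hat X|T,Z)-I(U;S|T)$. Letting $\delta\to0$ proves (1). ∎

## Appendix E: Proof of Proposition 5

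*Achievability.* Use the code of Appendix D with constant $T$ and with $Z=Y$. Then $H(J)\lesssim0$, and (14) and (16) give
$$\begin{aligned}H(\hat X^n|Y^n)&\gtrsim n\Big(H(\hat X,Y|U)-H(Y)+\min\{I(X;U),\,I(U;\hat X,Y)\}\Big)\\&=n\min\{I(X;U|Y)+H(\hat X|U,Y),\ H(\hat X|Y)\}.\end{aligned}$$

If $R\le H(X|Y)$, append to $U$ an independently erased copy of $X$. By continuity, the erasure probability can be chosen so that the new variable $U'$ has $I(X;U'|Y)=R$. Keep the same reconstruction rule. The distortion and $H(\hat X|Y)$ are unchanged, and $H(\hat X|U',Y)=H(\hat X|U,Y)$. This achieves the stated bound.

If $R>H(X|Y)$, use $U'=X$ with the induced law $P_{\hat X|X,Y}$. This achieves equivocation $H(\hat X|Y)$, because $H(X|Y)+H(\hat X|X,Y)\ge H(\hat X|Y)$.

*Converse.* Put $U_i=(W,Y^{n\setminus i})$. Then $U_i-X_i-Y_i$ and $\hat X_i-(U_i,Y_i)-X_i$. We have
$$\log|\mathcal W|\ge I(X^n;W|Y^n)\ge\sum_iI(X_i;U_i|Y_i),$$
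and
$$H(\hat X^n|Y^n)\le\min\Big\{\sum_iH(\hat X_i|Y_i),\ \ \log|\mathcal W|+\sum_iH(\hat X_i|U_i,Y_i)\Big\}.$$
Include a uniform time index in $U$, and drop it from the conditioning in the first term of the minimum. By Carathéodory's theorem, $|\mathcal X||\mathcal Y||\hat{\mathcal X}|+2$ values of $U$ suffice to preserve $P_{X,Y,\hat X}$, $H(X|U,Y)$, and $H(\hat X|U,Y)$. Reweighting the values of $U$ in this way preserves both Markov chains. Compactness then allows $\delta\to0$. ∎

## References

[1] K. Kittichokechai, T. J. Oechtering, and M. Skoglund, "Lossy source coding with reconstruction privacy," arXiv:1402.4308, 2014.

[2] A. D. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder," *IEEE Trans. Inf. Theory*, vol. 22, no. 1, 1976.

[3] N. Merhav, "On joint coding for watermarking and encryption," *IEEE Trans. Inf. Theory*, vol. 52, no. 1, 2006.

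[4] C. Schieler and P. Cuff, "Rate-distortion theory for secrecy systems," arXiv:1305.3905, 2013.

[5] J. Villard and P. Piantanida, "Secure multiterminal source coding with side information at the eavesdropper," *IEEE Trans. Inf. Theory*, vol. 59, no. 6, 2013.

[6] D. Data, "Secure computation of randomized functions," arXiv:1601.06562, 2016.

[7] D. Elkouss and D. Pérez-García, "Memory effects can make the transmission capability of a communication channel uncomputable," arXiv:1601.06101, 2016.

[8] H. Boche, R. F. Schaefer, and H. V. Poor, "Shannon meets Turing: Non-computability and non-approximability of the finite state channel capacity," arXiv:2008.13270, 2020.

[9] M. Agarwal, "Non-existence of certain kind of finite-letter mutual information characterization for a class of time-invariant Markoff channels," arXiv:1804.05977, 2018.

[10] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," arXiv:2205.11461, 2022.

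[11] "The uncomputability of quantum capacity," preprint, arXiv:2612.19998.

[12] "The uncomputability of Gaussian network capacity," preprint, arXiv:2612.51166.

[13] L. Bowen, M. Chapman, A. Lubotzky, and T. Vidick, "The Aldous–Lyons conjecture I: Subgroup tests," arXiv:2408.00110, 2024.

[14] L. Bowen, M. Chapman, and T. Vidick, "The Aldous–Lyons conjecture II: Undecidability," arXiv:2501.00173, 2025.

[15] Y. Filmus, N. Lifshitz, D. Minzer, and E. Mossel, "AND testing and robust judgement aggregation," in *Proc. ACM STOC*, 2020; arXiv:1911.00159.

[16] H. Finner, "A generalization of Hölder's inequality and some probability inequalities," *Ann. Probab.*, vol. 20, no. 4, 1992.

[17] A. Ashikhmin, G. Kramer, and S. ten Brink, "Extrinsic information transfer functions: Model and erasure channel properties," *IEEE Trans. Inf. Theory*, vol. 50, no. 11, 2004.

[18] S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, E. Şaşoğlu, and R. Urbanke, "Reed–Muller codes achieve capacity on erasure channels," *IEEE Trans. Inf. Theory*, vol. 63, no. 7, 2017.

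[19] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[20] X. Mu, L. Pomatto, P. Strack, and O. Tamuz, "From Blackwell dominance in large samples to Rényi divergences and back again," *Econometrica*, vol. 89, no. 1, 2021.
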